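# Instance-Optimal Unbiased Quantization and the Minimax Error of Distributed Mean Estimation on the $L_1$ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-round distributed mean estimation with $n$ users, dimension $d$ and $R$ bits per coordinate. Suresh Babu, Kumar and Vatedka gave an unbiased, order-optimal scheme for this problem that needs no shared randomness. We construct an unbiased quantizer, also without shared randomness, that runs in $O(d)$ time and attains on every input the unbiased distortion-rate function of its entries. For large $n$ and $d$, no protocol does better on the coordinate permutations of any given inputs, even if it is biased and uses shared randomness. In particular, the minimax error on the $L_1$ ball is $(c_1(R)+o(1))/(nd)$. We express $c_1(R)$ through the lightest Gaussian mixture that dominates Huber's density. At one bit per coordinate it lies between $0.69$ and $0.91$, whereas the earlier guarantee was $5.46$.

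## 1 INTRODUCTION

Quantization is the usual way to reduce communication in federated learning. Its basic task is distributed mean estimation (DME): each of $n$ users describes a vector in $\mathbb R^d$ with $dR$ bits, and a server estimates the average.

Suresh Babu et al. (2025) approached DME by quantizing the $L_1$ ball with types. For every $\beta>0$, their main result (Theorem 5.1 there) gives normalized mean squared error (NMSE) at most $1/(4n\beta^2)$ at asymptotic rate

$$\psi(\beta)=\log_2\big(\beta+\sqrt{1+\beta^2}\big)+\beta\log_2\frac{1+\sqrt{1+\beta^2}}{\beta}.\tag{1}$$

(They write the rate in terms of $\rho=1+\beta-\sqrt{1+\beta^2}$. The identity $\rho^2=2(1-\rho)(\beta-\rho)$ converts it to (1).) The NMSE bound comes from the stronger fact that a vector $x$ is quantized with variance at most $\|x\|_1^2/(4\beta^2d)$.

We replace this bound by the asymptotically best possible one, input by input. Our contributions are the following.

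- We give one exactly unbiased, fixed-length quantizer whose variance at every $x$ is asymptotically at most a single-letter quantity $U(x,R)$. It uses no shared randomness.
- Encoding and decoding take $O(d)$ operations in the worst case, including the conversion to bits. Enumerating types takes $O(d^2)$ additions.
- We prove a matching lower bound for all one-round protocols. It holds even if the server knows the entries of each user's vector and lacks only their order.
- We deduce that the same scheme attains the minimax constant on every $L_p$ ball, $1\le p\le\infty$, and we find a formula for this constant when $p=1$.

## 2 PRIOR WORKS

Suresh et al. (2017) introduced the worst-case DME problem and determined its order on the $L_2$ ball. Albasyoni et al. (2020), Gandikota et al. (2021) and Safaryan et al. (2022) studied the trade-off between bits and variance for a single vector.

Good constants on the $L_2$ ball are obtained by a random rotation followed by scalar quantization (Vargaftik et al., 2022). Ben-Basat et al. (2026a) and Feng et al. (2026) analyze versions based on Hadamard transforms. After a uniform rotation the error depends on the input only through its $L_2$ norm, so this approach loses a factor of order $d$ on the $L_1$ ball. Ben-Basat et al. (2026b) instead adapt a scalar quantizer to the input.

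Suresh et al. (2022) and Vardhan and Mazumdar (2026) exploit similarity between users. That is a different kind of adaptivity from ours, and our lower bound permutes each user's coordinates separately.

The closest work is Suresh Babu et al. (2025). Their lower bound is a volume argument for a single codebook. It does not match their constant, and it does not cover general protocols. Table 1 compares the results.

**Table 1:** Guarantees at $R=1$ for large $n$ and $d$.

| Reference | $n\cdot$NMSE | $nd\cdot$MSE on the $L_1$ ball | Shared randomness |
|---|---|---|---|
| Vargaftik et al. (2022), uniform rotation | $\pi/2-1$ | $\Theta(d)$ | Yes |
| Suresh Babu et al. (2025) | $5.46$ | $5.46$ | No |
| This work | $1/3$ | $c_1(1)\in[0.69,0.91]$ | No |
| This work, lower bound | $1/3$ | $c_1(1)$ | Allowed |

We use several known ideas.

- The first stage of our quantizer simulates a channel by rejection sampling, as in Harsha et al. (2010).
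- The second stage is the systematic rounding used by Suresh Babu et al., with Elias coding as in Alistarh et al. (2017).
- Lemma 5.2 is an information-theoretic analogue of the linear programming duality for unbiased quantization onto a fixed grid (Pagès and Wilbertz, 2012).
- The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Fisher information bounds for distributed estimation go back at least to Viswanathan and Berger (1997).

The $L_2$ constant $1/(4^R-1)$, which appears below as a special case, is the familiar value for an additive Gaussian test channel. We do not claim it as new.

## 3 NOTATION

We write $[d]=\{1,\dots,d\}$, $\mathcal B_{L_p}$ for the unit $L_p$ ball of $\mathbb R^d$, and $\{a\}=a-\lfloor a\rfloor$. The type of a vector is the empirical distribution of its entries. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in bits. Constants in $O(\cdot)$ below are absolute, while those in $O_*(\cdot)$ may depend on $R$ and $\varepsilon$. Running times count real arithmetic, floors, logarithms, table look-ups and uniform random numbers at unit cost.

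We use the following case of the minimax theorem of Sion (1958). Let $\mathcal X$ and $\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. If a real function $f$ is continuous and convex in $x$, and continuous and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

## 4 COMMUNICATION-CONSTRAINED DISTRIBUTED MEAN ESTIMATION

User $i\in[n]$ holds $x(i)\in\mathbb R^d$, and the target is $\mu=\frac1n\sum_ix(i)$. In a *protocol of rate $R$*, the users simultaneously send $\lfloor dR\rfloor$ bits each, and the server outputs $\hat\mu$. The encoders may differ, all parties may share randomness, and the decoder is arbitrary.

Following Suresh Babu et al. (2025), we also give the server the numbers $\|x(i)\|_1$. Our scheme uses them only for scaling, and does not need them for the minimax results on a known ball.

Write $\mathrm{MSE}=\mathbb E\|\hat\mu-\mu\|_2^2$. The NMSE of a protocol is the supremum over inputs of $\mathrm{MSE}/(\frac1n\sum_i\|x(i)\|_2^2)$. The minimax error on the $L_p$ ball is

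$$\mathrm{MSE}_p^*(n,d,R)=\inf_{\text{protocols}}\ \sup_{x(1),\dots,x(n)\in\mathcal B_{L_p}}\mathrm{MSE}.$$

A quantizer is *unbiased* if its output satisfies $\mathbb E\hat x=x$ for every $x$. If the users run such a quantizer independently and the server averages the outputs, then

$$\mathrm{MSE}=\frac1{n^2}\sum_{i=1}^n\mathbb E\|\hat x(i)-x(i)\|_2^2.\tag{2}$$

Let $J$ be uniform on $[d]$. A *test channel* is a square-integrable real random variable $Y$ jointly distributed with $J$. Define

$$D(x,R)=d\cdot\inf\{\mathbb E(Y-x_J)^2:\ I(J;Y)\le R\},$$

$$U(x,R)=d\cdot\inf\{\mathbb E(Y-x_J)^2:\ I(J;Y)\le R,\ \ \mathbb E[Y\mid J]=x_J\}.$$

Thus $D/d$ is Shannon's distortion-rate function for the type of $x$, and $U/d$ is its unbiased counterpart. Both are homogeneous of degree two in $x$ and nonincreasing in $R$. Both are convex in $R$, because mutual information is convex in the channel.

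## 5 OUR SOLUTION AND MAIN RESULTS

The Huber loss (Huber, 1964) is

$$\mathrm{Hub}_\kappa(u)=\min_{a\in\mathbb R}\Big\{\tfrac12(u-a)^2+\kappa|a|\Big\}=\tfrac12u^2-\tfrac12(|u|-\kappa)_+^2 .$$

Let $\gamma(u)=e^{-u^2/2}$. For $\kappa>0$, define

$$M(\kappa)=\inf\big\{\nu(\mathbb R):\ \nu\text{ is a positive measure with }\gamma*\nu\ge e^{-\mathrm{Hub}_\kappa}\text{ on }\mathbb R\big\}.$$

Our main result follows from (2) and Theorems 5.2–5.5.

**Theorem 5.1.** *For $0<\varepsilon<R$ there is $N=N(R,\varepsilon)$ such that (a) and (b) hold for all $d\ge N$.*

*(a) Algorithm 1 is an unbiased quantizer of rate $R$ without shared randomness, and it runs in worst-case time $O((1+R)d)$. If the users employ it, then for every $n\ge1$ and all inputs,*

$$\mathrm{MSE}\le\frac1{n^2}\sum_{i=1}^n\Big[U(x(i),R-\varepsilon)+\frac{\varepsilon\|x(i)\|_1^2}{d}\Big].$$

*(b) Let $n\ge N$. For every protocol of rate $R$ and all $x(1),\dots,x(n)\in\mathcal B_{L_1}$, the coordinates of each $x(i)$ can be permuted so that*

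$$\mathrm{MSE}\ge\frac1{n^2}\sum_{i=1}^n\Big[U(x(i),R+\varepsilon)-\frac{\varepsilon}{d}\Big].$$

*(c) For every $R>0$, as $n$ and $d$ tend to infinity in any manner,*

$$nd\cdot\mathrm{MSE}_1^*(n,d,R)\ \longrightarrow\ c_1(R)=\min_{\kappa>0:\ M(\kappa)<2^R}\ \frac{\kappa^2}{2\ln\big(2^R/M(\kappa)\big)}.\tag{3}$$

The scheme first produces a vector with nearly optimal variance and a small bias. The encoder can compute this bias exactly, and it cancels it with a sparse integer vector.

The parameters depend only on $R$ and $\varepsilon$. Fix $\tau\in(0,1/9]$ such that

$$4\tau+9\tau\big[3+4\log_2(1+1/\tau)\big]\le\varepsilon/2.\tag{4}$$

For a positive integer $T$, let $\mathcal A=\frac1T\mathbb Z\cap[-T,T]$, and let $q$ map a real number to a nearest point of $\mathcal A$. For a distribution $P$ on $\mathcal A$ and a channel $W$ from $\mathcal A$ to $\mathcal A$, put

$$\mathrm{dist}(P,W)=\sum_{a,y}P(a)W(y|a)(y-a)^2,\qquad \mathrm{bias}(P,W)=\sum_aP(a)\Big|a-\sum_yyW(y|a)\Big|.$$

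Call $W$ *admissible* for $P$ if $I(P,W)\le R-\varepsilon+\tau$ and $\mathrm{bias}(P,W)\le\tau$. Lemma 5.3 supplies $T$ and a finite list $\mathcal W$ of channels.

> **Algorithm 1: The quantization scheme**
>
> **Encoder.** Input: $x\in\mathbb R^d$, scaled so that $\|x\|_1\le d$.
>
> 1. Set $u_j=q(x_j)$ for $j\in[d]$, and let $P$ be the type of $u$.
> 2. Among the $W\in\mathcal W$ admissible for $P$, choose one minimizing $\mathrm{dist}(P,W)$.
> 3. Generate $y$ from $u$ and $W$ as in Lemma 5.4, and compute $b=x-\mathbb Ey$.
> 4. Draw an independent $\omega\sim\mathrm{Unif}[0,1)$. With $S_j=\sum_{l\le j}\{|b_l|\}$, set
> $$w_j=\operatorname{sgn}(b_j)\big(\lfloor|b_j|\rfloor+\lfloor S_j+\omega\rfloor-\lfloor S_{j-1}+\omega\rfloor\big).$$
> 5. Send the description of $y$, and the positions and values of the nonzero entries of $w$.
>
> **Decoder.** Output $\hat x=y+w$.

A general nonzero input is multiplied by $d/\|x\|_1$ before encoding, and the decoder undoes this scaling. The zero vector is recovered from its norm.

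### 5.1 The Unbiased Distortion-Rate Function

The function $\psi$ in (1) is an increasing bijection of $(0,\infty)$. Put $C_R=1/\psi^{-1}(R)$. We first show that a bias of small $L_1$ norm is cheap to remove.

**Lemma 5.1.** *Let $Y$ be a test channel with $I(J;Y)\le R$, where $R\ge0$, and let $b_j=x_j-\mathbb E[Y\mid J=j]$. For every $\delta>0$,*

$$U(x,R+\delta)\le d\,\mathbb E\operatorname{Var}(Y\mid J)+C_\delta\|b\|_1^2/d.$$

*In particular, $U(x,\delta)\le C_\delta\|x\|_1^2/d$.*

*Proof.* We may assume $b\ne0$. Let $\beta=1/C_\delta$ and $\Delta=\|b\|_1/(\beta d)$. Round $b_J/\Delta$ without bias to a neighbouring integer $V$, independently of $Y$ given $J$. Then $\mathbb E|V|=\beta$ and $\operatorname{Var}(\Delta V\mid J=j)\le\Delta|b_j|$.

Compare the law of $V$ with the distribution proportional to $a^{|v|}$ on $\mathbb Z$, where $a=(\sqrt{1+\beta^2}-1)/\beta$. Nonnegativity of divergence gives

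$$H(V)\le\log_2\frac{1+a}{1-a}+\beta\log_2\frac1a=\psi(\beta)=\delta.$$

So $Y+\Delta V$ is an unbiased test channel with information at most $R+\delta$ and the stated error. For the last claim, take $Y=0$ and $R=0$. □

The next lemma expresses $U$ through Shannon's function. Its second part will make the lower bound uniform over inputs.

**Lemma 5.2.** *For $R>0$,*

$$U(x,R)=\sup_{z\in\mathbb R^d}\big[D(z,R)-\|z-x\|_2^2\big].\tag{5}$$

*Moreover, if $\|x\|_1\le d$ and $\delta>0$, then some $z$ with $\|z-x\|_\infty\le\sqrt{C_RC_\delta}$ satisfies $D(z,R)-\|z-x\|_2^2\ge U(x,R+\delta)$.*

*Proof.* By homogeneity, assume $\|x\|_1\le d$ throughout. For a test channel $Y$, let $e=d\,\mathbb E(Y-x_J)^2$, and let $b$ be as in Lemma 5.1. For $z=x+g$,

$$d\,\mathbb E(Y-z_J)^2-\|g\|_2^2=e+2\langle g,b\rangle .$$

Restricting to channels with $b=0$ shows that the supremum in (5) is at most $U(x,R)$.

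Let $K=\sqrt{C_RC_\delta}$. The pairs $(e,b)$ arising from channels with $I(J;Y)\le R$ form a convex set. The minimax theorem therefore gives

$$\Lambda:=\max_{\|g\|_\infty\le K}\big[D(x+g,R)-\|g\|_2^2\big]=\inf_{(e,b)}\big[e+2K\|b\|_1\big].$$

We have $\Lambda\le U(x,R)\le C_Rd$. Hence every pair within $C_Rd$ of the infimum has $\|b\|_1\le C_Rd/K$. For such a pair, Lemma 5.1 gives

$$U(x,R+\delta)\le e+C_\delta\|b\|_1^2/d\le e+K\|b\|_1 .$$

Thus $U(x,R+\delta)\le\Lambda$, which is the second claim. The function $U(x,\cdot)$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\delta\to0$ proves (5). □

### 5.2 Simulating a Test Channel

Steps 2 and 3 of Algorithm 1 rest on two lemmas, proved in the supplementary material.

**Lemma 5.3.** *There are an integer $T\ge1/\tau$ and a finite list $\mathcal W$ of channels with positive entries, depending only on $R,\varepsilon,\tau$, with the following property. If $\|x\|_1\le d$ and $P$ is the type of $q(x)$, then some $W\in\mathcal W$ is admissible for $P$ and satisfies*

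$$\mathrm{dist}(P,W)\le U(x,R-\varepsilon)/d+\tau.$$

**Lemma 5.4.** *Let $W\in\mathcal W$, and let $u\in\mathcal A^d$ have type $P$. Using private randomness, the encoder can generate $y\in\mathcal A^d$ such that:*

1. *the law of each $y_j$ is within total variation distance $\tau/(4T^2)$ of $W(\cdot|u_j)$;*
2. *$y$ always has a self-delimiting description of at most $d\,(I(P,W)+3\tau)+O_*(1)$ bits;*
3. *generating $y$, computing $\mathbb Ey$, encoding and decoding take $O(d+d\,I(P,W))+O_*(1)$ operations.*

### 5.3 MSE and Communication Rate of Algorithm 1

**Theorem 5.2.** *For all sufficiently large $d$, depending only on $R$ and $\varepsilon$, Algorithm 1 uses at most $\lfloor dR\rfloor$ bits and $O((1+R)d)$ operations. For every $x\in\mathbb R^d$, it satisfies $\mathbb E\hat x=x$ and*

$$\mathbb E\|\hat x-x\|_2^2\le U(x,R-\varepsilon)+\varepsilon\|x\|_1^2/d .$$

*Proof.* By homogeneity, take $\|x\|_1=d$.

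*First stage.* On $\mathcal A$, the functions $a\mapsto a$ and $a\mapsto(a-u_j)^2$ have oscillation at most $4T^2$. Lemmas 5.3 and 5.4 therefore give

$$\|u-\mathbb Ey\|_1\le2\tau d,\qquad \mathbb E\|y-\mathbb Ey\|_2^2\le\mathbb E\|y-u\|_2^2\le U(x,R-\varepsilon)+2\tau d.\tag{6}$$

At most $d/T$ entries of $x$ lie outside $[-T,T]$, and the others satisfy $|x_j-u_j|\le1/(2T)$. Also $|x_j-u_j|\le|x_j|$ for all $j$, because $0\in\mathcal A$. Since $b=(x-u)+(u-\mathbb Ey)$ and $T\ge1/\tau$,

$$\sum_j\min\{|b_j|,1\}\le4\tau d,\qquad\|b\|_1\le(1+2\tau)d.\tag{7}$$

*Second stage.* The numbers $\lfloor S_j+\omega\rfloor-\lfloor S_{j-1}+\omega\rfloor$ take the values $0$ and $1$, have means $\{|b_j|\}$, and sum to at most $S_d+1$. Hence $\mathbb Ew=b$, and $\mathbb E\|w-b\|_2^2\le4\tau d$ by (7).

The vector $b$ is deterministic, so $w$ and $y$ are independent. Thus $\mathbb E\hat x=x$, and by (6) the error is at most $U(x,R-\varepsilon)+6\tau d$. Condition (4) implies $6\tau\le\varepsilon$.

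*Rate.* By (7), for large $d$ the vector $w$ always has $s\le8\tau d+1\le9\tau d$ nonzero entries, and $\|w\|_1\le2d$. The Elias gamma code represents a positive integer $a$ with at most $2\log_2a+1$ bits. Use it for $s+1$, for the gaps between nonzero positions, and for the magnitudes, and add $s$ sign bits. By Jensen's inequality, the length is at most

$$O(\log d)+s\big[3+4\log_2(1+2d/s)\big]\le O(\log d)+9\tau d\big[3+4\log_2(1+1/\tau)\big].$$

Here we used that the left side increases with $s$.

The description of $y$ takes at most $d(R-\varepsilon+4\tau)+O_*(1)$ bits. By (4), the total is at most $d(R-\varepsilon/2)+O_*(\log d)$. For large $d$ we can therefore pad the message to $\lfloor dR\rfloor$ bits.

*Time.* Step 2 costs $O_*(1)$ operations, and step 3 is covered by Lemma 5.4. The other steps are linear in $d$ and the message length. For large $d$, the $O_*(1)$ terms are at most $d$. □

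### 5.4 Lower Bounds

The server in a general protocol need not be unbiased. To handle this, we give the users a weak common tilt in the directions $z(i)-x(i)$. An observer who knows the tilt can turn the server's output into an estimate of the sum of the permuted $z(i)$. For that observer the users are independent, so Shannon's bound applies to each of them.

**Lemma 5.5.** *Let $x(i),z(i)\in\mathbb R^d$ for $i\in[n]$, and let $t>0$. Put $g(i)=z(i)-x(i)$, let $s_i$ be the number of distinct entries of $z(i)$, and set*

$$R_i=R+\frac{3t\|g(i)\|_1+s_i\log_2(d+1)}{d}.$$

*For every protocol of rate $R$, the coordinates of each $x(i)$ can be permuted so that*

$$n^2\,\mathrm{MSE}\ge\sum_{i=1}^n\big[D(z(i),R_i)-\|g(i)\|_2^2\big]-\frac{\pi^2d}{t^2}.$$

*Proof.* Let $\theta\in[-t,t]^d$ have density $f(\theta)=\prod_jt^{-1}\cos^2(\pi\theta_j/(2t))$. Given $\theta$, draw independent coordinate permutations $\sigma_1,\dots,\sigma_n$ with

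$$p_i(\sigma_i\mid\theta)\propto\exp\langle\theta,\sigma_ig(i)\rangle .$$

Put $X_i=\sigma_ix(i)$, $Z_i=\sigma_iz(i)$ and $G_i=Z_i-X_i$. User $i$ receives $X_i$.

It suffices to bound the error averaged over this distribution. We may condition on the randomness of the protocol, so assume that it is deterministic. The norms of the $X_i$ are constants. Hence the message $\mathsf m_i$ is a function of $\sigma_i$, and $\hat\mu$ is a function of the messages. Define

$$E=\sum_iX_i-n\hat\mu,\qquad S=\sum_i\big(G_i-\mathbb E[G_i\mid\theta]\big),\qquad\xi=\nabla\ln f(\theta).$$

*Step 1: orthogonality.* The vector $S+\xi$ is the gradient in $\theta$ of the logarithm of the joint density $f(\theta)\prod_ip_i(\sigma_i\mid\theta)$. This density is smooth on the cube and vanishes on its boundary. Integrating its gradient gives $\mathbb E[S+\xi\mid\sigma_1,\dots,\sigma_n]=0$.

Since $E$ is a function of the permutations, it is orthogonal to $S+\xi$. Also $\mathbb E[S\mid\theta]=0$, and direct integration gives $\mathbb E\|\xi\|_2^2=\pi^2d/t^2$. Conditional independence gives $\mathbb E\|S\|_2^2\le\sum_i\|g(i)\|_2^2$. Therefore

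$$\mathbb E\|E+S+\xi\|_2^2\le\mathbb E\|E\|_2^2+\sum_i\|g(i)\|_2^2+\frac{\pi^2d}{t^2}.\tag{8}$$

*Step 2: separating the users.* The vector $E+S+\xi$ equals $\sum_iZ_i$ minus a function of $(\theta,\mathsf m_1,\dots,\mathsf m_n)$. Given these variables, the $Z_i$ are independent, and the law of $Z_i$ depends only on $(\theta,\mathsf m_i)$. With $\hat Z_i=\mathbb E[Z_i\mid\theta,\mathsf m_i]$, it follows that

$$\mathbb E\|E+S+\xi\|_2^2\ge\sum_i\mathbb E\|Z_i-\hat Z_i\|_2^2.\tag{9}$$

*Step 3: one user.* The coordinates of $\theta$ are exchangeable, so $\sigma_i$ is marginally uniform. Moreover, $p_i(\sigma_i\mid\theta)\le e^{2t\|g(i)\|_1}/d!$. Thus $I(\sigma_i;\theta)\le3t\|g(i)\|_1$, and

$$I(Z_i;\theta,\mathsf m_i)\le dR+3t\|g(i)\|_1.$$

Let $P$ be the type of $z(i)$. Each coordinate of $Z_i$ has law $P$, and $Z_i$ is uniform on a type class. This class has at least $(d+1)^{-s_i}2^{dH(P)}$ elements (Csiszár and Körner, 2011, Lemma 2.3). Subadditivity of conditional entropy now gives

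$$\sum_jI(Z_{ij};\theta,\mathsf m_i)\le dH(P)-H(Z_i)+I(Z_i;\theta,\mathsf m_i)\le dR_i .$$

For an independent uniform index $J$, the variable $Z_{iJ}$ is independent of $J$. Hence $I(Z_{iJ};\hat Z_{iJ})\le I(Z_{iJ};\hat Z_{iJ}\mid J)\le R_i$. The conditional law of $\hat Z_{iJ}$ given $Z_{iJ}$ therefore defines a test channel for $z(i)$ with information at most $R_i$. So $\mathbb E\|Z_i-\hat Z_i\|_2^2\ge D(z(i),R_i)$. Combining this with (8) and (9) proves the lemma. □

**Theorem 5.3.** *Fix $R,\varepsilon>0$. For all sufficiently large $n$ and $d$, depending only on $R$ and $\varepsilon$, the following holds. For every protocol of rate $R$ and all inputs with $\|x(i)\|_1\le d$, the coordinates of each input can be permuted so that*

$$n^2\,\mathrm{MSE}\ge\sum_iU(x(i),R+\varepsilon)-\varepsilon nd.$$

Dividing the inputs by $d$ gives Theorem 5.1(b).

*Proof.* Let $R'=R+\varepsilon/2$ and $K=\sqrt{C_{R'}C_{\varepsilon/2}}$. For each $x=x(i)$, Lemma 5.2 provides $z'$ with $\|z'-x\|_\infty\le K$ and

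$$D(z',R')-\|z'-x\|_2^2\ge U(x,R+\varepsilon).$$

Round the entries of $z'$ to multiples of $\eta\in(0,1]$, and call the result $z$. By Minkowski's inequality, $\sqrt{D(\cdot,R')}$ is $1$-Lipschitz in the $L_2$ norm. By Lemma 5.1, $\sqrt{D(z',R')}\le(\sqrt{C_{R'}}+K)\sqrt d$. So rounding lowers the left side of the display by at most $\eta(2\sqrt{C_{R'}}+4K+1)d$. Choose $\eta$ to make this at most $\varepsilon d/2$.

The absolute values of $s$ distinct integers sum to at least $(s^2-1)/4$. Since $\|z\|_1\le(K+2)d$, the vector $z$ has $O_*(\sqrt d)$ distinct entries.

Apply Lemma 5.5 with $t=\varepsilon/(12(K+1))$. For large $d$ we have $R_i\le R'$, and for large $n$ we have $\pi^2d/t^2\le\varepsilon nd/2$. □

### 5.5 Minimax Constants

For $1\le p\le\infty$, define

$$c_p(R)=\sup_{d\ge1}\ \sup_{x\in\mathbb R^d\setminus\{0\}}\frac{U(x,R)}{d^{1-2/p}\|x\|_p^2}.$$

The next two theorems are proved in the supplementary material.

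**Theorem 5.4.** *For $R>0$ and $1\le p\le\infty$,*

$$\lim_{n,d\to\infty}n\,d^{2/p-1}\,\mathrm{MSE}^*_p(n,d,R)=c_p(R).$$

*Algorithm 1, with $\varepsilon$ tending to zero sufficiently slowly as $d$ grows, attains these limits for all $p$ simultaneously. Also $c_2(R)=1/(4^R-1)$.*

**Theorem 5.5.** *The constant $c_1(R)$ equals the minimum in (3).*

Thus, for every $n$ and all inputs, our scheme satisfies

$$\mathrm{MSE}\le\frac{1+o(1)}{n^2}\sum_{i=1}^n\min\Big\{\frac{\|x(i)\|_2^2}{4^R-1},\ c_1(R)\frac{\|x(i)\|_1^2}{d}\Big\}\qquad(d\to\infty).$$

At $R=\psi(\beta)$ we have $4^R>(\beta+\sqrt{1+\beta^2})^2>1+4\beta^2$. The NMSE is therefore strictly below $1/(4n\beta^2)$ for every $\beta>0$, once $d$ is large.

## 6 NUMERICAL RESULTS

We do not have an elementary expression for $M$, but it has explicit bounds. Let $m(s)=\int_0^\infty e^{-sy-y^2/2}\,dy$ be the Mills ratio, and put

$$M_0(\kappa)=1+e^{-\kappa^2/2}\sqrt{\tfrac2\pi}\Big(\frac1\kappa-m(\kappa)\Big),\qquad M_1(\kappa)=1+\sqrt{\tfrac2\pi}\Big(\frac1\kappa-m(\kappa)\Big).$$

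**Lemma 6.1.** *We have $M_0\le M\le M_1$. If $M_1(\kappa)<2^R$ and $s=\sqrt{2/\pi}\,e^{-\kappa^2/2}/(\kappa^2M_0(\kappa))$, then*

$$\frac{2\big(\ln M_0(\kappa)+s\kappa-R\ln2\big)}{s^2}\le c_1(R)\le\frac{\kappa^2}{2\ln(2^R/M_1(\kappa))}.\tag{10}$$

*Moreover, $c_1(R)\sim\frac{2e}{\pi}4^{-R}$ as $R\to\infty$, and $c_1(R)\sim\frac{\log_2(1/R)}{R}$ as $R\to0$.*

**Table 2:** Evaluation of (10).

| $R$ | $\kappa$ | $M_0$ | $M_1$ | $s$ | Bounds on $c_1(R)$ | $1/(4\beta^2)$ |
|---|---|---|---|---|---|---|
| 1 | $2/3$ | 1.4534 | 1.5662 | 0.9891 | $[0.69,\ 0.91]$ | 5.46 |
| 2 | $1/3$ | 2.5254 | 2.6126 | 2.6898 | $[0.120,\ 0.131]$ | 0.615 |

For $\beta<1/2$, Lemma 5.3 of Suresh Babu et al. (2025) also yields the constant $(1-\beta)/\beta$, which is $3.67$ at $R=1$. Our constant is about a quarter of this or less. At high rates, $1/(4\beta^2)\sim e^24^{-R}$, so the gain on the $L_1$ ball tends to $\pi e/2$.

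These are asymptotic guarantees, and we report no simulations. The tables in Lemma 5.4 grow exponentially with a block length that depends on $\varepsilon$, so the threshold $N(R,\varepsilon)$ given by our proof is very large.

## 7 SUPPLEMENTARY MATERIAL

### 7.1 Proof of Lemma 5.3

Let $X=x_J$ and $C=C_{R-\varepsilon}+1$. By Lemma 5.1, there is an unbiased test channel $Y$ with $I(J;Y)\le R-\varepsilon$ and

$$e:=\mathbb E(Y-X)^2\le U(x,R-\varepsilon)/d+\tau/3\le C.$$

Let $W_0$ be the conditional law of $q(Y)$ given $q(X)$, defined arbitrarily on letters of probability zero. By data processing, $I(P,W_0)\le R-\varepsilon$.

Clipping to $[-T,T]$ is nondecreasing and $1$-Lipschitz, and $q$ differs from it by at most $1/(2T)$. Hence $\mathrm{dist}(P,W_0)\le(\sqrt e+1/T)^2$, and

$$|q(Y)-q(X)-(Y-X)|\le\frac1T+|Y-X|\cdot\mathbb 1\{\max(|X|,|Y|)>T\}.$$

We have $\mathbb E[Y-X\mid q(X)]=0$, $\mathbb E|X|\le1$ and $\mathbb E|Y|\le1+\sqrt C$. The Cauchy–Schwarz and Markov inequalities give

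$$\mathrm{bias}(P,W_0)\le\frac1T+\sqrt{\frac{C(2+\sqrt C)}{T}}.$$

Choose $T\ge1/\tau$, depending only on $C$ and $\tau$, so large that this bound is at most $\tau/2$ and $\mathrm{dist}(P,W_0)\le e+\tau/3$.

The functions $I$, $\mathrm{dist}$ and $\mathrm{bias}$ are uniformly continuous on the compact set of pairs $(P,W)$. Channels with positive entries are dense. Take $\mathcal W$ to be a finite net of such channels, fine enough that replacing any channel by its nearest net point changes each function by at most $\tau/3$. The net point nearest to $W_0$ has the required properties. □

### 7.2 Proof of Lemma 5.4

Choose $L$ so that every entry of every channel in $\mathcal W$ is at least $2^{-L}$. Let $Q=PW$ be the output distribution. Then $|\log_2(W(a'|a)/Q(a'))|\le L$ for all $a,a'\in\mathcal A$.

*The procedure.* Split $u$ into blocks of length $k$, padding the last block with zeros. The constant $k$ is fixed below. For $v\in\mathcal A^k$, put

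$$\ell(v)=\sum_{j=1}^k\mathrm{KL}\big(W(\cdot|v_j)\,\|\,Q\big)+k\tau,\qquad N_v=\lceil2^{\ell(v)+k\tau}\rceil,$$

$$\mathcal G_v=\{c\in\mathcal A^k:\ W^k(c|v)\le2^{\ell(v)}Q^k(c)\}.$$

The encoder privately draws $\lceil2^{k(L+2\tau)}\rceil$ independent words from $Q^k$ and writes this codebook into its message. The same codebook serves all blocks, so it costs $O_*(1)$ bits.

For a block $v$, scan the first $N_v$ words. Accept a word $c$ with probability $2^{-\ell(v)}W^k(c|v)/Q^k(c)$ if $c\in\mathcal G_v$, and reject it otherwise. The output block is the first accepted word. If none is accepted, the output is the zero word, which is given index $0$.

*The output law.* Averaged over the codebook, the output block has law

$$(1-\phi_v)\,W^k(\,\cdot\mid v,\mathcal G_v)+\phi_v\delta_0,\qquad \phi_v=\big(1-2^{-\ell(v)}W^k(\mathcal G_v|v)\big)^{N_v},\tag{11}$$

where $W^k(\,\cdot\mid v,\mathcal G_v)$ is $W^k(\cdot|v)$ conditioned on $\mathcal G_v$.

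Chebyshev's inequality gives $W^k(\mathcal G_v|v)\ge1-L^2/(k\tau^2)$. Once this is at least $1/2$, we have $\phi_v\le\exp(-2^{k\tau-1})$. The total variation distance between (11) and $W^k(\cdot|v)$ is then at most

$$\frac{L^2}{k\tau^2}+\exp(-2^{k\tau-1}).$$

This is at most $\tau/(4T^2)$ for large $k$, which proves part 1. Different output blocks are dependent, but part 1 concerns only their marginals.

*The length.* An index needs at most $\ell(v)+k\tau+3$ bits. Precede it by its length in the Elias gamma code, which takes at most $2\log_2(k(L+2\tau)+3)+1$ bits. For large $k$, the block therefore costs at most $\ell(v)+2k\tau$ bits.

Fix $k$ to satisfy all the requirements so far. They involve only $L$, $T$ and $\tau$. Summing over blocks proves part 2, because

$$\sum_{j=1}^d\mathrm{KL}\big(W(\cdot|u_j)\,\|\,Q\big)=d\,I(P,W),$$

and the padding adds $O_*(1)$ bits.

*The time.* After drawing the codebook, tabulate two things for each $v\in\mathcal A^k$: the mean of (11), and the distribution function of the chosen index given the codebook. This takes $O_*(1)$ operations.

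Each block then needs $O(k)$ operations to find its table entry and a binary search of $O(1+\log N_v)$ steps to sample its index. The decoder only copies words from the codebook. Summing over blocks proves part 3. □

### 7.3 Proof of Theorem 5.4

Hölder's inequality gives $\|x\|_1^2/d\le d^{1-2/p}\|x\|_p^2$. Hence $c_p(R)\le c_1(R)\le C_R$ by Lemma 5.1. As a finite supremum of convex functions, $c_p$ is continuous on $(0,\infty)$.

*Upper bound.* By (2) and Theorem 5.2, the error of Algorithm 1 on $\mathcal B_{L_p}$ is at most $(c_p(R-\varepsilon)+\varepsilon)d^{1-2/p}/n$. Let $\varepsilon\to0$.

*Lower bound.* Choose $d'$ and $x\in\mathbb R^{d'}$ with $\|x\|_p=(d')^{1/p}$ and $U(x,R+2\varepsilon)/d'\ge c_p(R+2\varepsilon)-\varepsilon$. Form $\tilde x\in\mathbb R^d$ from $\lfloor d/d'\rfloor$ copies of $x$, padded with zeros. Then $\|\tilde x\|_p\le d^{1/p}$ and $\|\tilde x\|_1\le d$.

Let $\lambda=d'\lfloor d/d'\rfloor/d$, which tends to $1$. Take an unbiased test channel for $\tilde x$ with information at most $R+\varepsilon$. Condition on $J$ lying outside the padding, and reduce $J$ modulo $d'$. The result is an unbiased test channel for $x$ with information at most $(R+\varepsilon)/\lambda$. For large $d$, therefore,

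$$U(\tilde x,R+\varepsilon)/d\ge\lambda\,U(x,R+2\varepsilon)/d'.$$

Apply Theorem 5.3 with every input equal to $\tilde x$, and divide the inputs by $d^{1/p}$. This gives

$$\liminf_{n,d\to\infty} n\,d^{2/p-1}\,\mathrm{MSE}_p^*(n,d,R)\ge c_p(R+2\varepsilon)-2\varepsilon.$$

Now let $\varepsilon\to0$.

*The case $p=2$.* Adding independent Gaussian noise of variance $\|x\|_2^2/(d(4^R-1))$ to $x_J$ gives an unbiased test channel with information at most $R$. So $c_2(R)\le1/(4^R-1)$.

Conversely, let $G$ be standard normal, let $J$ index $d$ equiprobable intervals for $G$, and set $x_J=\mathbb E[G\mid J]$. Then $\mathbb E(G-x_J)^2\to0$ and $\|x\|_2^2/d\to1$. The Gaussian distortion-rate function is $4^{-R}$, so data processing and Minkowski's inequality give $\liminf D(x,R)/d\ge4^{-R}$.

Taking $z=ax$ in (5) yields $c_2(R)\ge a^24^{-R}-(a-1)^2$. At $a=1/(1-4^{-R})$ this equals $1/(4^R-1)$. □

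### 7.4 Proof of Theorem 5.5

Write $r=R\ln2$. For $z\in\mathbb R^d$, define

$$F(z)=\inf_Y\Big\{(\ln2)\,I(J;Y)+\tfrac12\mathbb E(Y-z_J)^2\Big\}.$$

The identity $I(J;Y)=\min_Q\mathbb E\,\mathrm{KL}(P_{Y|J}\|Q)$ and the Gibbs variational principle give the standard formula

$$F(z)=\inf_Q\mathbb E\big[-\ln(\gamma*Q)(z_J)\big],\tag{12}$$

where $Q$ ranges over probability measures on $\mathbb R$.

*Upper bound.* Fix $\kappa$ with $M(\kappa)<2^R$. Let $\|x\|_1\le d$, and let $z$ satisfy $D(z,R)>0$. The convex function $D(z,\cdot)$ vanishes at rate $\log_2d$, so it has a supporting line of negative slope at $R$. Hence there is $\sigma>0$ with

$$r+\frac{D(z,R)}{2\sigma^2d}=\inf_{R'\ge0}\Big\{R'\ln2+\frac{D(z,R')}{2\sigma^2d}\Big\}=F(z/\sigma).$$

In (12), take $Q=\nu/\nu(\mathbb R)$, where $\nu$ approaches the infimum defining $M(\kappa)$. Then use $a=x_J/\sigma$ in the definition of the Huber loss. We obtain

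$$F(z/\sigma)\le\ln M(\kappa)+\mathbb E\,\mathrm{Hub}_\kappa(z_J/\sigma)\le\ln M(\kappa)+\frac\kappa\sigma+\frac{\|z-x\|_2^2}{2\sigma^2d}.$$

Therefore

$$\frac{D(z,R)-\|z-x\|_2^2}{d}\le2\kappa\sigma-2\sigma^2\big(r-\ln M(\kappa)\big)\le\frac{\kappa^2}{2(r-\ln M(\kappa))}.$$

The final bound also holds when $D(z,R)=0$. By (5), it is an upper bound on $c_1(R)$.

*Lower bound.* Put $c=c_1(R)$, which is positive because $c_1\ge c_2$. Given $z\in\mathbb R^d$, choose $\kappa\in[0,\|z\|_\infty]$ such that $\kappa=c\,\mathbb E(|z_J|-\kappa)_+$. Let $x_j=\operatorname{sgn}(z_j)(|z_j|-\kappa)_+$. Then

$$\|x\|_1=\frac{d\kappa}{c},\qquad\mathbb E\,\mathrm{Hub}_\kappa(z_J)=\frac{\|z-x\|_2^2}{2d}+\frac{\kappa^2}{c}.$$

By (5) and the definition of $c$, we have $D(z,R)\le\|z-x\|_2^2+d\kappa^2/c$. Consequently,

$$F(z)\le r+\frac{D(z,R)}{2d}\le r+\mathbb E\,\mathrm{Hub}_\kappa(z_J)-\frac{\kappa^2}{2c}.\tag{13}$$

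We now remove the dependence of $\kappa$ and $Q$ on $z$. Define

$$\Psi(u;Q,\kappa)=-\ln(\gamma*Q)(u)-\mathrm{Hub}_\kappa(u)+\frac{\kappa^2}{2c}.$$

This is convex in $(Q,\kappa)$, since $\mathrm{Hub}_\kappa(u)$ is a minimum of affine functions of $\kappa$.

Fix a finite set $A\subset[-a,a]$ containing $0$. Let $\mathcal K$ be the set of pairs $(Q,\kappa)$ in which $Q$ is a probability measure on $[-a,a]$ and $\kappa\in[0,a]$. It is convex and weakly compact, and $\Psi$ is bounded and continuous on $A\times\mathcal K$.

Clipping a measure to $[-a,a]$ can only increase $\gamma*Q$ on $A$. So (12) and (13) imply

$$\min_{(Q,\kappa)\in\mathcal K}\sum_{u\in A}P(u)\,\Psi(u;Q,\kappa)\le r$$

for every distribution $P$ on $A$ with rational weights. By continuity this holds for every $P$. The minimax theorem now gives one pair $(Q,\kappa)$ such that, for all $u\in A$,

$$e^{r-\kappa^2/(2c)}\,(\gamma*Q)(u)\ge e^{-\mathrm{Hub}_\kappa(u)}.\tag{14}$$

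The case $u=0$ forces $\kappa\le\sqrt{2cr}$.

The positive measures on $\mathbb R$ of mass at most one form a vaguely compact set. Since $\gamma$ vanishes at infinity, each inequality (14) defines a closed subset of its product with $[0,\sqrt{2cr}]$. We have shown that any finitely many of these subsets intersect. Hence some pair satisfies (14) for all real $u$.

This pair has $\kappa>0$, because $\mathrm{Hub}_0=0$ while $\gamma*Q$ vanishes at infinity. It follows that $\ln M(\kappa)\le r-\kappa^2/(2c)$. Thus $M(\kappa)<2^R$ and

$$c\ge\frac{\kappa^2}{2(r-\ln M(\kappa))}.$$

Together with the upper bound, this proves the formula and shows that the minimum is attained. □

### 7.5 Proof of Lemma 6.1

*Bounds on $M$.* Integrating the constraint $\gamma*\nu\ge e^{-\mathrm{Hub}_\kappa}$ gives

$$M(\kappa)\ge\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-\mathrm{Hub}_\kappa(u)}\,du=M_0(\kappa).\tag{15}$$

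For the upper bound, note that $m$ is convex and decreasing, and that $m(v)+m(-v)=\sqrt{2\pi}\,e^{v^2/2}$. Take

$$\nu=a\delta_0+\frac{e^{-\kappa|y|}}{\sqrt{2\pi}}\,dy,\qquad a=1-\frac{2m(\kappa)}{\sqrt{2\pi}}\ge0.$$

This measure has mass $M_1(\kappa)$. After division by $\gamma(u)$, the constraint reads

$$a+\frac{m(\kappa-u)+m(\kappa+u)}{\sqrt{2\pi}}\ge e^{(|u|-\kappa)_+^2/2}.$$

For $|u|\le\kappa$, it follows from the convexity of $m$. For $u\ge\kappa$, it is equivalent to $a\sqrt{2\pi}\ge m(u-\kappa)-m(u+\kappa)$. This holds at $u=\kappa$ by the first case, and its right side is nonincreasing by convexity. The case $u\le-\kappa$ is symmetric.

*Proof of (10).* The upper bound follows from (3). For the lower bound, the integrand in (15) is log-convex in $\kappa$, so $\ln M_0$ is convex. Its derivative at $\kappa$ is $-s$. If $\kappa_*$ attains the minimum in (3) and $c=c_1(R)$, then

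$$R\ln2=\ln M(\kappa_*)+\frac{\kappa_*^2}{2c}\ge\ln M_0(\kappa)-s(\kappa_*-\kappa)+\frac{\kappa_*^2}{2c}\ge\ln M_0(\kappa)+s\kappa-\frac{cs^2}{2}.$$

Rearranging gives the claim.

*High rates.* Since $\mathrm{Hub}_\kappa(u)\le\kappa|u|$, (15) gives $M(\kappa)\ge\sqrt{2/\pi}/\kappa$. Using $\ln v\le v/e$ with $v=\pi4^R\kappa^2/2$ in (3), we obtain $c_1(R)\ge(2e/\pi)4^{-R}$.

As $\kappa\to0$, we have $M_1(\kappa)\sim\sqrt{2/\pi}/\kappa$. The choice $\kappa=\sqrt{2e/\pi}\,2^{-R}$ in (10) gives the matching asymptotic upper bound.

*Low rates.* Since $\psi(\beta)\sim\beta\log_2(1/\beta)$ as $\beta\to0$, we have $c_1(R)\le C_R\sim\log_2(1/R)/R$.

Conversely, $M\ge1$ gives $c_1(R)\ge\kappa_*^2/(2R\ln2)$. The function $M_0-1$ is positive and decreasing, and it is asymptotic to $\sqrt{2/\pi}\,\kappa^{-3}e^{-\kappa^2/2}$ as $\kappa\to\infty$. The condition $M_0(\kappa_*)<2^R$ therefore forces $\kappa_*^2/2\ge(1-o(1))\ln(1/R)$ as $R\to0$. This gives the matching lower bound. □
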